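\documentclass[10pt,a4paper,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,dsfont,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\1}{\mathds{1}}
\newcommand{\de}{\mathrm{\,d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TP}{\ensuremath{\mathrm{TP}_2}}
\newcommand{\RR}{\ensuremath{\mathrm{RR}_2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][{Proof:}]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\blacksquare$ \end{trivlist}}

\title{On a compatibility criterion for totally positive\\ and reverse regular copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

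\begin{document}
\maketitle

\begin{abstract}
The lower and upper product of two bivariate copulas bound every third copula that can occur together with them in a trivariate distribution. These bounds go back to Dall'Aglio and are in general not sufficient for such a distribution to exist. We prove that they are sufficient whenever each of the three copulas is totally positive (\TP) or reverse regular (\RR) as a measure and the number of \RR\ copulas is odd, where the independence copula \(\Pi\) may be counted either way. In particular, for \TP\ copulas \(C\) and \(D\), a response can have these copulas with two independent predictors if and only if \(D\) lies below the upper product transform \(\cT(C)=C\vee\Pi\). Under the same sign condition, copulas along a cycle of any length are compatible if and only if one family of Bell-type inequalities holds. We also determine all signed graphs on which the cycle inequalities decide the compatibility of \TP\ and \RR\ copulas. Counterexamples show that the parity condition cannot be dropped and that total positivity cannot be weakened to stochastic monotonicity.
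\end{abstract}

\section{Introduction and main results}\label{secIntro}

Dependence models are often specified pair by pair, and it is then unclear whether the pairs fit together. Three bivariate copulas \(C,D,E\) are called \emph{compatible} if there is a random vector \((U,V,Z)\) with
\begin{align}\label{eq:triple}
 (U,Z)\sim D,\qquad (V,Z)\sim E,\qquad (U,V)\sim C.
\end{align}
Deciding compatibility is one of the oldest problems on distributions with given marginals; see \cite{DallAglio,SchweizerSklar,Rueschendorf} and \cite[Chapter 3]{Joe}.

The known general characterizations are not explicit. Kellerer's dual criterion \cite{Kellerer} involves all triples of continuous test functions, and the characterization in \cite{DallAglio,DKQ} asks for the existence of a family of conditional copulas. There is a good reason for this. Every rational polytope can be encoded as the set of three-way tables with given two-way margins \cite{DeLoeraOnn}; see \cite{Vlach} for a survey of necessary conditions. Explicit necessary and sufficient conditions are available for binary variables \cite{Fine,Araujo} and for Gaussian copulas. An explicit sufficient condition, for densities close to a constant, is given in \cite{GKZ}.

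In this paper, we show that the problem has an explicit solution under total positivity, provided that the signs of the three dependencies are in conflict. Our starting point is the upper product transform introduced by Ansari \cite{Ansari2026} in the context of dependence measures.

\subsection{Upper and lower products}

Write \(\Pi(u,v)=uv\), \(M(u,v)=\min\{u,v\}\), \(W(u,v)=\max\{u+v-1,0\}\), and let \(\leq_{lo}\) be the pointwise order of copulas. Coupling \(U\) and \(V\) comonotonically or countermonotonically given \(Z\) leads to the \emph{upper product} and the \emph{lower product}
\begin{align*}
 D\vee E\,(u,v)&:=\int_0^1 M\big(\partial_2D(u,t),\partial_2E(v,t)\big)\de t,\\
 D\wedge E\,(u,v)&:=\int_0^1 W\big(\partial_2D(u,t),\partial_2E(v,t)\big)\de t.
\end{align*}
By the Fr\'echet bounds for the conditional distributions, \eqref{eq:triple} implies \emph{Dall'Aglio's bounds}
\begin{align}\label{eq:DA}
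 D\wedge E\leq_{lo} C\leq_{lo} D\vee E;
\end{align}
see \cite{DallAglio} and \cite[Corollary 4.1]{DKQ}.

We identify a copula with its probability measure on \([0,1]^2\). Following \cite{BSS}, we call \(C\) \emph{totally positive of order two} (\TP) if
\begin{align}\label{eq:TP}
 C(I\times J)\,C(I'\times J')\geq C(I\times J')\,C(I'\times J)
\end{align}
for all intervals such that \(I\) lies to the left of \(I'\) and \(J\) to the left of \(J'\). We call \(C\) \emph{reverse regular of order two} (\RR) if the opposite inequality holds. These are properties of the measure, not of the distribution function. They hold whenever \(C\) has a \TP\ or \RR\ density, respectively. For instance, Gaussian, Frank and EFGM copulas are \TP\ for positive and \RR\ for negative parameters. Further, \(M\) is \TP, \(W\) is \RR, and \(\Pi\) is both. For \(\sigma\in\{+1,-1\}\), we say that \(C\) \emph{has sign} \(\sigma\) if it is \TP\ (for \(\sigma=+1\)) or \RR\ (for \(\sigma=-1\)).

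Our first main result is a converse to \eqref{eq:DA}.

\begin{theorem}[Compatibility of three copulas]\label{thm:three}
Let \(C,D,E\) have signs \(\sigma_C,\sigma_D,\sigma_E\) with \(\sigma_C\sigma_D\sigma_E=-1\).
\begin{enumerate}[label=(\roman*)]
\item If \(\sigma_C=+1\), then \(C,D,E\) are compatible if and only if \(C\leq_{lo}D\vee E\).
\item If \(\sigma_C=-1\), then \(C,D,E\) are compatible if and only if \(C\geq_{lo}D\wedge E\).
\end{enumerate}
\end{theorem}

No smoothness or absolute continuity is assumed. The theorem covers three negative dependencies as well as two positive dependencies and a negative one. It also covers any two copulas having a sign together with \(\Pi\). For three \TP\ copulas, the bounds \eqref{eq:DA} are not sufficient; see Example \ref{ex:positive}.

\subsection{The upper product transform and independent predictors}

Ansari \cite{Ansari2026} shows that the transform \(\cT(C):=C\vee\Pi\) is an order-reversing reflection on the class of stochastically increasing (SI) copulas, and that \(\cT^2(C)\) is the increasing rearranged copula \(C^\uparrow\). The case \(E=\Pi\) of Theorem \ref{thm:three} shows that \(\cT\) also solves an existence problem.

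\begin{corollary}[A Gale--Ryser theorem for copulas]\label{cor:GR}
For \TP\ copulas \(C\) and \(D\), the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is a random vector \((Y,X,Z)\) with \((Y,X)\sim C\), \((Y,Z)\sim D\), and \(X,Z\) independent.
\item \(D\leq_{lo}\cT(C)\).
\item \(C\leq_{lo}\cT(D)\).
\end{enumerate}
\end{corollary}

\begin{remark}
\begin{enumerate}[label=(\alph*)]
\item For a binary response, the corresponding result is the classical theorem of Lorentz, Gale and Ryser \cite{Lorentz,Gale,Ryser}; see \cite{HST} for a formulation through reflected distribution functions. That theorem constructs each event \(\{Y\leq v\}\) separately. The difficulty is to make these events nested, and this can fail for SI copulas; see Example \ref{ex:SI}.
\item The dependence need not be monotone. Suppose that \(\partial_2C(v,t)=\partial_2C_0(v,\varphi(t))\) and \(\partial_2D(v,t)=\partial_2D_0(v,\psi(t))\), where \(C_0,D_0\) are \TP\ and \(\varphi,\psi\) preserve the Lebesgue measure. Then (i) holds for \((C,D)\) if and only if it holds for \((C_0,D_0)\). In one direction, apply \(\varphi\) and \(\psi\) to the predictors. In the other, draw \(X\) given \(\varphi(X)\) and \(Z\) given \(\psi(Z)\) by independent randomizations. Since \(\cT(C)=\cT(C_0)\) and \(D^\uparrow=D_0\), the criterion becomes \(\cT^2(D)\leq_{lo}\cT(C)\).
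\end{enumerate}
\end{remark}

\subsection{Frustrated cycles}

Let \(n\geq3\), and read indices modulo \(n\). Copulas \(C_1,\dots,C_n\) are \emph{compatible along the cycle} if there is a random vector with \((X_i,X_{i+1})\sim C_i\) for all \(i\). Define
\begin{align*}
 \delta^+_C(s,t):=s+t-2C(s,t),\qquad \delta^-_C(s,t):=1-\delta^+_C(s,t).
\end{align*}
For \((U,V)\sim C\), these are the probabilities that \(\1_{\{U\leq s\}}\) and \(\1_{\{V\leq t\}}\) disagree and agree, respectively. A sign vector \(\sigma\in\{\pm1\}^n\) is \emph{frustrated} if \(\sigma_1\cdots\sigma_n=-1\). Along a cycle, the number of disagreements is even, so they cannot occur exactly at the negative entries of a frustrated \(\sigma\). Hence, for every frustrated \(\sigma\), compatible copulas satisfy the \emph{cycle inequalities}
\begin{align}\label{eq:cycle}
 \sum_{i=1}^n\delta^{\sigma_i}_{C_i}(t_i,t_{i+1})\geq1\qquad\text{for all } t\in[0,1]^n.
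\end{align}

\begin{theorem}[Compatibility along a frustrated cycle]\label{thm:cycle}
Let \(\sigma\) be frustrated, and let \(C_i\) have sign \(\sigma_i\) for \(i=1,\dots,n\). Then \(C_1,\dots,C_n\) are compatible along the cycle if and only if \eqref{eq:cycle} holds for this \(\sigma\).
\end{theorem}

For \(n=4\), \eqref{eq:cycle} is the Bell--CHSH inequality for the dichotomized variables. For binary variables, the cycle inequalities characterize compatibility \cite{Fine,Araujo}. With more outcomes, further inequalities are needed in general \cite{CGLMP}. By Theorem \ref{thm:cycle}, all of them are redundant under the sign condition.

We derive Theorem \ref{thm:cycle} from an inequality in which the \(C_i\) need not have a sign. It bounds their distance from compatibility by their distance from total positivity and reverse regularity. Here, \(\KL\) denotes the Kullback--Leibler divergence.

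\begin{theorem}[Stability]\label{thm:KL}
Let \(\sigma\) be frustrated, let \(C_1,\dots,C_n\) be arbitrary copulas satisfying \eqref{eq:cycle} for this \(\sigma\), and let \(Q_i\) be a copula of sign \(\sigma_i\) for each \(i\). Then there is a probability measure \(P\) on \([0,1]^n\), not necessarily with uniform marginals, whose \((i,i+1)\)-marginals \(P_i\) satisfy
\begin{align*}
 \sum_{i=1}^n\KL(C_i\,\|\,P_i)\leq\sum_{i=1}^n\KL(C_i\,\|\,Q_i).
\end{align*}
\end{theorem}

\subsection{Signed graphs}

Our last main result describes exactly how far the criterion extends. Let \(G\) be a finite simple graph with a sign \(\sigma_e\) on each edge \(e\). A family \((C_e)\) of copulas is \emph{compatible} if there is a random vector, indexed by the vertices, that has the marginal \(C_e\) on each edge \(e\). A cycle of \(G\) is frustrated if the product of its signs is \(-1\). We say that \((C_e)\) satisfies \emph{all cycle inequalities} if \eqref{eq:cycle} holds on every cycle of \(G\) and for every frustrated sign vector on that cycle.

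\begin{theorem}[Classification of signed graphs]\label{thm:graph}
The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item\label{g1} Every family of copulas \(C_e\) with signs \(\sigma_e\) that satisfies all cycle inequalities is compatible.
\item\label{g2} \(G\) has no \(K_4\)-minor, and every chordless cycle of \(G\), including every triangle, is frustrated.
\end{enumerate}
In this case, it suffices to verify \eqref{eq:cycle} on the chordless cycles and for the given signs.
\end{theorem}

On forests, arbitrary copulas are compatible \cite{Vorobev}. The absence of a \(K_4\)-minor is the known condition for cycle inequalities to describe the cut polytope \cite{BarahonaMahjoub} and the completable correlation matrices \cite{Laurent}. Theorem \ref{thm:graph} is a nonparametric counterpart of these results.

\subsection{Structure of the paper}

Section \ref{sec2} collects the concepts that we need. The proof of Theorem \ref{thm:KL} then has two parts, both for finite tables. In Section \ref{sec3}, we show that certain tight linear inequalities with sub- and supermodular coefficients are positive combinations of cycle inequalities. In Section \ref{sec4}, we show that inequalities of this type are the only possible obstructions. This is where total positivity is used. Section \ref{sec5} contains examples and counterexamples. The results stated above are proved in Section \ref{sec6}, and Section \ref{sec7} concludes.

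\section{Basic dependence concepts}\label{sec2}

For \(N\geq2\), let \([N]=\{1,\dots,N\}\). A \emph{table} is a nonnegative matrix. It is \TP\ (\RR) if all its \(2\times2\) minors are nonnegative (nonpositive). For \(a\colon[N]^2\to\R\), put
\begin{align*}
 \nabla a(s,t):=a(s,t)+a(s+1,t+1)-a(s,t+1)-a(s+1,t),\qquad s,t\in[N-1].
\end{align*}
The function \(a\) is \emph{supermodular} if \(\nabla a\geq0\) and \emph{submodular} if \(\nabla a\leq0\). If \(\nabla a=0\), then \(a\) is a sum of two univariate functions. A strictly positive table is \TP\ (\RR) if and only if its logarithm is supermodular (submodular).

\begin{lemma}[Products and approximation]\label{lem:TP}
\begin{enumerate}[label=(\roman*)]
\item\label{TP1} A matrix product of \TP\ and \RR\ tables is \TP\ if the number of \RR\ factors is even, and \RR\ if it is odd.
\item\label{TP2} Every \TP\ (\RR) probability table on \([N]^2\) is a limit of strictly positive \TP\ (\RR) probability tables.
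\end{enumerate}
\end{lemma}

\begin{proof}
Statement \ref{TP1} follows from the Cauchy--Binet formula; see \cite{Karlin}. For \ref{TP2}, let \(\Gamma(x,y)=\kappa^{|x-y|}\) with \(0<\kappa<1\). This table is \TP\ because \(|x-y|\) is submodular. For a probability table \(q\) having a sign, \(\Gamma q\Gamma\) is strictly positive, has the same sign, and tends to \(q\) as \(\kappa\to0\). It remains to normalize.
\end{proof}

We use three further elementary constructions.

\emph{Switching.} Replacing \(X_i\) by \(1-X_i\) and \(t_i\) by \(1-t_i\) exchanges \TP\ with \RR, and \(\delta^+\) with \(\delta^-\), on all edges at \(i\). It preserves compatibility, divergences, and the product of the signs along every cycle. Two sign assignments on a graph with the same products along all cycles differ by switchings, as one sees by matching them on a spanning forest. In particular, every frustrated \(\sigma\) can be switched to \((+,\dots,+,-)\). Then \eqref{eq:cycle} reads
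\begin{align}\label{eq:cycle2}
 \delta^+_{C_n}(t_n,t_1)\leq\sum_{i=1}^{n-1}\delta^+_{C_i}(t_i,t_{i+1}).
\end{align}

\emph{Gluing.} Two distributions that agree on their common coordinates have a joint extension, obtained by conditional independence given these coordinates.

\emph{Checkerboards.} Given a probability table, divide each axis of \([0,1]^2\) into intervals whose lengths are the marginal probabilities, and spread each entry uniformly over its rectangle. The resulting \emph{checkerboard copula} inherits the sign of the table. Tables with matching univariate marginals are compatible if and only if their checkerboard copulas are. For such copulas, the left-hand side of \eqref{eq:cycle} is affine in each \(t_i\) between consecutive grid points. So it suffices to check \eqref{eq:cycle} on the grid.

\section{A decomposition by conditional countermonotonicity}\label{sec3}

For thresholds \(s,t\in[N-1]\) and a table \(\mu\) on \([N-1]^2\), define functions on \([N]^2\) by
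\begin{align*}
 e_{s,t}(x,y):=\big|\1_{\{x\leq s\}}-\1_{\{y\leq t\}}\big|,\qquad d_\mu:=\sum_{s,t}\mu(s,t)\,e_{s,t}.
\end{align*}
Then \(d_\mu(1,1)=0\), \(\nabla d_\mu=-2\mu\), and
\begin{align}\label{eq:incr}
 d_\mu(j+1,y)-d_\mu(j,y)=2\sum_{t\geq y}\mu(j,t)-\sum_t\mu(j,t),\qquad j\in[N-1],
\end{align}
with the analogous formula in the second argument. The discrete version of \eqref{eq:cycle2} corresponds to the nonnegative functions
\begin{align*}
 \Delta_t(x):=\sum_{i=1}^{n-1}e_{t_i,t_{i+1}}(x_i,x_{i+1})-e_{t_n,t_1}(x_n,x_1),\qquad x\in[N]^n,\ t\in[N-1]^n.
\end{align*}

The following lemma gives a condition under which the lower product of two tables corresponds to the min-plus product of the associated functions. Related ideas occur in the theory of planar multicommodity flows \cite{OkamuraSeymour} and in the min-plus multiplication of Monge matrices \cite{Tiskin}.

\begin{lemma}[Lower products and min-plus products]\label{lem:glue}
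Let \(\nu,\mu\) be tables on \([N-1]^2\) such that the second marginal of \(\nu\) equals the first marginal of \(\mu\). Assume that, for every \((z,y)\in[N]^2\), there is an \(x\in[N]\) such that \(z\) minimizes \(d_\nu(x,\cdot)+d_\mu(\cdot,y)\). Let \(w\) be the measure on \([N-1]^3\) with \((1,2)\)-marginal \(\nu\) and \((2,3)\)-marginal \(\mu\) under which the first and third coordinates are countermonotone given the second. Then its \((1,3)\)-marginal \(\nu'\) satisfies
\begin{align*}
 d_{\nu'}(x,y)=\min_{z\in[N]}\{d_\nu(x,z)+d_\mu(z,y)\}\qquad\text{for all } x,y\in[N].
\end{align*}
\end{lemma}

\begin{proof}
Fix \(y\) and write \(f_x(z):=d_\nu(x,z)+d_\mu(z,y)\). Let \(r_j\) be the common marginal at \(j\), and put
\begin{align*}
 g_j(x):=\sum_{s\geq x}\nu(s,j)+\sum_{t\geq y}\mu(j,t)-r_j.
\end{align*}
By \eqref{eq:incr}, we have \(f_x(j+1)-f_x(j)=2g_j(x)\), which is decreasing in \(x\).

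We first show that \(f_x\) is quasi-convex. Given \(z\), choose \(x'\) such that \(z\) minimizes \(f_{x'}\). If \(x\geq x'\), then \(f_x-f_{x'}\) is decreasing, so \(f_x(z)\leq f_x(z')\) for all \(z'\leq z\). If \(x\leq x'\), then similarly \(f_x(z)\leq f_x(z'')\) for all \(z''\geq z\). In both cases, \(f_x(z)\leq\max\{f_x(z'),f_x(z'')\}\) whenever \(z'\leq z\leq z''\). Consequently, if \(z\) minimizes \(f_x\), then
\begin{align}\label{eq:signs}
 g_j(x)\leq0\quad\text{for } j<z,\qquad g_j(x)\geq0\quad\text{for } j\geq z.
\end{align}

By conditional countermonotonicity, the sets \(\{(s,j,t): s\geq x,\,t\geq y\}\) and \(\{(s,j,t): s<x,\,t<y\}\), for fixed \(j\), have \(w\)-mass \((g_j(x))_+\) and \((-g_j(x))_+\), respectively. For \(\alpha,\beta,\gamma\in\{0,1\}\), we have \(|\alpha-\beta|+|\beta-\gamma|-|\alpha-\gamma|=2\cdot\1_{\{\alpha=\gamma\neq\beta\}}\). Applying this to \(\1_{\{x\leq s\}},\1_{\{z\leq j\}},\1_{\{y\leq t\}}\) and integrating with respect to \(w\) gives
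\begin{align*}
 f_x(z)-d_{\nu'}(x,y)=2\sum_{j<z}(g_j(x))_++2\sum_{j\geq z}(-g_j(x))_+.
\end{align*}
By \eqref{eq:signs}, the right-hand side vanishes at a minimizer \(z\).
\end{proof}

We call functions \(a_1,\dots,a_n\) on \([N]^2\) a \emph{tight system} if the following conditions hold.
\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} \(a_1,\dots,a_{n-1}\) are submodular, and \(a_n\) is supermodular.
\item\label{T2} \(H(x):=\sum_{i=1}^na_i(x_i,x_{i+1})\geq0\) for all \(x\in[N]^n\).
\item\label{T3} For every \(i\) and every \((y,z)\in[N]^2\), there is a zero \(x\) of \(H\) with \((x_i,x_{i+1})=(y,z)\).
\end{enumerate}

\begin{proposition}[Decomposition of tight systems]\label{prop:dec}
For every tight system, there is a nonnegative function \(w\) on \([N-1]^n\) such that \(H=\sum_tw(t)\Delta_t\).
\end{proposition}

\begin{proof}
\emph{Step 1: Normal form.} By \ref{T1}, \(\mu_i:=-\frac12\nabla a_i\) for \(i<n\) and \(\mu_n:=\frac12\nabla a_n\) are nonnegative. Since \(\nabla d_\mu=-2\mu\), there are univariate functions \(h_i\) with
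\begin{align}\label{eq:normal}
 H(x)=\sum_{i=1}^{n-1}d_{\mu_i}(x_i,x_{i+1})-d_{\mu_n}(x_n,x_1)+\sum_{i=1}^nh_i(x_i).
\end{align}
Fix \(i\) and \(j\in[N-1]\), and put \(r:=\sum_s\mu_{i-1}(s,j)\) and \(r':=\sum_t\mu_i(j,t)\). When \(x_i\) moves from \(j\) to \(j+1\), the function \(H\) changes by
\begin{align*}
 \alpha(x_{i-1})+\beta(x_{i+1})+\gamma,\qquad \gamma:=h_i(j+1)-h_i(j).
\end{align*}
Here, by \eqref{eq:incr}, \(\alpha\) has maximum \(r\) and minimum \(-r\), and \(\beta\) has maximum \(r'\) and minimum \(-r'\).

By \ref{T3}, there is a zero of \(H\) with \(x_i=j+1\) and \(\alpha(x_{i-1})=r\). There the change is nonpositive by \ref{T2}, so \(r-r'+\gamma\leq0\). There is also a zero with \(x_i=j\) and \(\alpha(x_{i-1})=-r\). There the change is nonnegative, so \(-r+r'+\gamma\geq0\). Thus \(|\gamma|\leq r'-r\). The same argument on the edge \((i,i+1)\) gives \(|\gamma|\leq r-r'\). Hence \(\gamma=0\) and \(r=r'\). Therefore, the last sum in \eqref{eq:normal} is a constant \(c\), and the second marginal of \(\mu_{i-1}\) equals the first marginal of \(\mu_i\).

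\emph{Step 2: Gluing along the path.} For \(2\leq k\leq n\), let
\begin{align*}
 b_k(x_1,x_k):=\min_{x_2,\dots,x_{k-1}}\ \sum_{i=1}^{k-1}d_{\mu_i}(x_i,x_{i+1}).
\end{align*}
We construct measures \(w_k\) on \([N-1]^k\) whose \((i,i+1)\)-marginals are \(\mu_i\) for \(i<k\) and whose \((1,k)\)-marginal \(\nu_k\) satisfies \(d_{\nu_k}=b_k\). Take \(w_2=\mu_1\), and suppose that \(w_k\) is given for some \(k<n\). By Step 1, the second marginal of \(\nu_k\) is the first marginal of \(\mu_k\).

Given \((z,y)\), choose a zero \(x\) of \(H\) with \((x_k,x_{k+1})=(z,y)\). The variables \(x_2,\dots,x_k\) enter \(H\) only through \(\sum_{i\leq k}d_{\mu_i}(x_i,x_{i+1})\). Since \(x\) minimizes \(H\), the value \(z\) minimizes \(b_k(x_1,\cdot)+d_{\mu_k}(\cdot,y)\). So Lemma \ref{lem:glue} applies to \(\nu_k\) and \(\mu_k\). Gluing the resulting measure with \(w_k\) along the coordinates \(1\) and \(k\) yields \(w_{k+1}\), and
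\begin{align*}
 d_{\nu_{k+1}}(x,y)=\min_z\{b_k(x,z)+d_{\mu_k}(z,y)\}=b_{k+1}(x,y).
\end{align*}

\emph{Step 3: Closing the cycle.} By \ref{T2} and \ref{T3}, the minimum of \(H\) over \(x_2,\dots,x_{n-1}\) is zero for all \(x_1,x_n\). This means that
\begin{align*}
 d_{\nu_n}(x_1,x_n)-d_{\mu_n}(x_n,x_1)+c=0.
\end{align*}
Setting \(x_1=x_n=1\) gives \(c=0\). Hence, \eqref{eq:normal} becomes
\begin{align*}
 H(x)=\sum_{i=1}^{n-1}d_{\mu_i}(x_i,x_{i+1})-d_{\nu_n}(x_1,x_n)=\sum_tw_n(t)\Delta_t(x),
\end{align*}
which proves the statement.
\end{proof}

\section{Fitting totally positive tables}\label{sec4}

We now fit a joint table to given bivariate tables and show that the logarithmic misfits form a tight system. The functional that we minimize is the dual of an entropy problem with softly penalized marginals, as in unbalanced optimal transport \cite{Chizat}. Propagating a shape constraint through the scaling equations is an idea used for convexity in \cite{Fathi}; see \cite{LUZ} for proportional fitting under total positivity. The key point here is that, on a frustrated cycle, every edge has the opposite sign to the path that joins its endpoints.

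For a nonnegative function \(P\) on \([N]^n\), we denote its \((i,i+1)\)-marginal by \(P_i\).

\begin{proposition}[The misfit is a tight system]\label{prop:fit}
Let \(q_1,\dots,q_n\) be strictly positive probability tables on \([N]^2\) such that \(q_1,\dots,q_{n-1}\) are \TP\ and \(q_n\) is \RR. Then there is a nonnegative \(P\) on \([N]^n\) of total mass \(m\in(0,1]\) such that all \(P_i\) are strictly positive and the functions \(a_i:=\log(P_i/q_i)\) form a tight system.
\end{proposition}

\begin{proof}
For \(0<\varepsilon\leq1\) and real functions \(A=(A_1,\dots,A_n)\) on \([N]^2\), define
\begin{align*}
 J(A):=\sum_{x\in[N]^n}\exp\Big(\sum_{i=1}^nA_i(x_i,x_{i+1})\Big)+\frac1\varepsilon\sum_{i=1}^n\sum_{y,z}q_i(y,z)\,e^{-\varepsilon A_i(y,z)}.
\end{align*}
On a sublevel set of \(J\), the second sum bounds all entries of \(A\) from below, and then the first sum bounds them from above. So \(J\) attains its minimum over the closed cone \(\mathcal K\) of all \(A\) with \(A_1,\dots,A_{n-1}\) supermodular and \(A_n\) submodular. Let \(A\) be a minimizer.

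Fix \(i\), and let \(K_i(y,z)\) be the \((z,y)\)-entry of the matrix product
\begin{align*}
 e^{A_{i+1}}\cdots e^{A_n}\,e^{A_1}\cdots e^{A_{i-1}}
\end{align*}
of the other \(n-1\) tables in cyclic order, with exponentials taken entrywise. As a function of \(A_i\) alone, \(J\) equals \(\sum_{y,z}\big(K_ie^{A_i}+\varepsilon^{-1}q_ie^{-\varepsilon A_i}\big)\) up to a constant. Its unique unconstrained minimizer is
\begin{align}\label{eq:update}
 \frac{\log q_i-\log K_i}{1+\varepsilon}.
\end{align}
By Lemma \ref{lem:TP}\,\ref{TP1}, \(K_i\) is \RR\ for \(i<n\) and \TP\ for \(i=n\). Hence, the function \eqref{eq:update} is supermodular for \(i<n\) and submodular for \(i=n\). Substituting it for \(A_i\) does not leave \(\mathcal K\), so it equals \(A_i\).

Put \(P^\varepsilon(x):=\exp\sum_iA_i(x_i,x_{i+1})\) and \(a_i^\varepsilon:=-\varepsilon A_i\). We have shown that
\begin{align}\label{eq:foc}
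 P^\varepsilon_i=K_ie^{A_i}=q_ie^{a_i^\varepsilon},\qquad \sum_{i=1}^na_i^\varepsilon(x_i,x_{i+1})=-\varepsilon\log P^\varepsilon(x).
\end{align}
The total mass \(m_\varepsilon\) of \(P^\varepsilon\) satisfies
\begin{align*}
 m_\varepsilon(1+n/\varepsilon)=J(A)\leq J(0)=N^n+n/\varepsilon,
\end{align*}
and thus \(m_\varepsilon\leq1+\varepsilon N^n\). By the first identity in \eqref{eq:foc}, the \(a_i^\varepsilon\) are bounded from above, uniformly in \(\varepsilon\). By the second, their sum is at least \(-\varepsilon\log(1+N^n)\) at every \(x\). So they are also uniformly bounded from below.

Along a sequence \(\varepsilon\to0\), we obtain limits \(P^\varepsilon\to P\) and \(a_i^\varepsilon\to a_i\), where \(P_i=q_ie^{a_i}>0\) and \(P\) has mass at most \(1\). Conditions \ref{T1} and \ref{T2} hold in the limit. By \eqref{eq:foc}, \(H(x)=0\) whenever \(P(x)>0\). Since every \(P_i\) is strictly positive, \ref{T3} follows.
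\end{proof}

Combining the two propositions gives the discrete form of our main results. We write \(\langle a,\pi\rangle:=\sum_{y,z}a(y,z)\pi(y,z)\).

\begin{theorem}[Compatibility of tables]\label{thm:tables}
Let \(\pi_1,\dots,\pi_n\) be probability tables on \([N]^2\) such that the second marginal of \(\pi_i\) is the first marginal of \(\pi_{i+1}\) for all \(i\), and such that
\begin{align}\label{eq:cycled}
 \langle e_{t_n,t_1},\pi_n\rangle\leq\sum_{i=1}^{n-1}\langle e_{t_i,t_{i+1}},\pi_i\rangle\qquad\text{for all } t\in[N-1]^n.
\end{align}
Let \(q_1,\dots,q_{n-1}\) be \TP\ probability tables, and let \(q_n\) be an \RR\ probability table. Then there is a probability distribution \(P\) on \([N]^n\) with
\begin{align}\label{eq:KLd}
 \sum_{i=1}^n\KL(\pi_i\,\|\,P_i)\leq\sum_{i=1}^n\KL(\pi_i\,\|\,q_i).
\end{align}
In particular, if \(\pi_1,\dots,\pi_{n-1}\) are \TP\ and \(\pi_n\) is \RR, then the \(\pi_i\) are compatible.
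\end{theorem}

\begin{proof}
Assume first that the \(q_i\) are strictly positive. Take \(P\), \(m\) and \(a_i\) from Proposition \ref{prop:fit} and \(w\) from Proposition \ref{prop:dec}. Define
\begin{align*}
 c_i:=a_i-\sum_tw(t)\,e_{t_i,t_{i+1}}\quad(i<n),\qquad c_n:=a_n+\sum_tw(t)\,e_{t_n,t_1}.
\end{align*}
Then \(\sum_ic_i(x_i,x_{i+1})=0\) for all \(x\). Since \(n\geq3\), only the \(i\)-th term involves both \(x_i\) and \(x_{i+1}\). Thus \(\nabla c_i=0\), and \(\langle c_i,\pi_i\rangle\) depends only on the univariate marginals of \(\pi_i\). Integrating with respect to the product of the \(n\) univariate marginals gives \(\sum_i\langle c_i,\pi_i\rangle=0\). With \eqref{eq:cycled} and \(w\geq0\), we conclude that \(\sum_i\langle a_i,\pi_i\rangle\geq0\). Therefore,
\begin{align*}
 \sum_i\KL(\pi_i\,\|\,P_i/m)=\sum_i\KL(\pi_i\,\|\,q_i)-\sum_i\langle a_i,\pi_i\rangle+n\log m\leq\sum_i\KL(\pi_i\,\|\,q_i),
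\end{align*}
so \(P/m\) satisfies \eqref{eq:KLd}.

In general, we may assume that the right-hand side of \eqref{eq:KLd} is finite. Then \(q_i>0\) wherever \(\pi_i>0\), so this side converges along the approximations from Lemma \ref{lem:TP}\,\ref{TP2}. By lower semicontinuity, any limit point of the corresponding distributions satisfies \eqref{eq:KLd}. For the last statement, take \(q_i=\pi_i\).
\end{proof}

\section{Examples and counterexamples}\label{sec5}

We begin with two applications of the main results.

\begin{example}[Additive error models]
Let \(S\) and \(T\) be independent with log-concave densities. For \(\alpha,\beta>0\), let \(C_\alpha\) be the copula of \((S+\alpha T,S)\) and \(D_\beta\) the copula of \((T+\beta S,T)\). Both are \TP\ by log-concavity.

By \cite[Proposition 1.2]{Ansari2026}, \(\cT(C_\alpha)\) is the copula of \((S+\alpha T,T)\), that is, \(\cT(C_\alpha)=D_{1/\alpha}\). The family \((D_\beta)\) is \(\leq_{lo}\)-decreasing by \cite[Theorem 1.6 and Proposition 3.20]{AnsariFuchs}. Its members are distinct because Kendall's tau, \(P(|T-T'|>\beta|S-S'|)\) for independent copies \(S',T'\), is strictly decreasing in \(\beta\). By Corollary \ref{cor:GR}, a response can have the copulas \(C_\alpha\) and \(D_\beta\) with two independent predictors if and only if
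\begin{align*}
 \alpha\beta\geq1.
\end{align*}
For normal variables, this is the familiar condition \(\varrho_1^2+\varrho_2^2\leq1\) on the two correlations.
\end{example}

\begin{example}[Any three EFGM copulas are compatible]
Consider the copulas \(uv+\theta uv(1-u)(1-v)\) with \(|\theta|\leq1\). The set of compatible parameter triples is convex and invariant under changing two signs. So it suffices to treat \((1,1,1)\) and \((-1,-1,-1)\). The first triple is realized by the density \(1+\sum_{i<j}(1-2u_i)(1-2u_j)\).

The second triple is not realized by any trivariate EFGM copula, but Theorem \ref{thm:cycle} applies. With \((a,b,c)=(2t_1-1,2t_2-1,2t_3-1)\), the inequality \eqref{eq:cycle} for \(\sigma=(-,-,-)\) becomes
\begin{align*}
 a^2b^2+a^2c^2+b^2c^2\leq1+2(a+b+c)^2\qquad\text{on }[-1,1]^3.
\end{align*}
By symmetry, assume \(a,b\geq0\). The left-hand side is at most \(L:=a^2b^2+a^2+b^2\). If \(a+b\leq1\), then \(L\leq(a+b)^2\leq1\). Otherwise, put \(m:=a+b-1>0\). Then \(m\leq ab\leq1\) and \(m\leq a+b+c\), so
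\begin{align*}
 L=(1-ab)^2+(1+m)^2-1\leq1+2m^2\leq1+2(a+b+c)^2.
\end{align*}
\end{example}

The remaining examples show that the assumptions are needed. They do not rely on the main results.

\begin{example}[SI is not enough]\label{ex:SI}
Let \(X\) be uniform. With probability \(1/3\), put \(Y=(1+X)/3\). Otherwise, let \(Y\) be uniform on \([0,\frac13]\cup[\frac23,1]\), independently of \(X\). The copula \(C\) of \((Y,X)\) is SI, and we claim that \(C\leq_{lo}\cT(C)\).

For \(v\notin(\frac13,\frac23)\), we have \(C(v,u)=uv\leq\min\{u,v\}=\cT(C)(v,u)\). For \(v=(1+s)/3\) with \(s\in(0,1)\), we have
\begin{align*}
 C(v,u)=\tfrac13\big(u+\min\{s,u\}\big),\qquad \cT(C)(v,u)=s\min\{\tfrac23,u\}+(1-s)\min\{\tfrac13,u\}.
\end{align*}
If \(u\notin(\frac13,\frac23)\), then \(\cT(C)(v,u)=\min\{u,v\}\geq C(v,u)\). Otherwise, the difference \(\cT(C)-C\) is smallest at \(s=u\), where it equals \((1-3u+3u^2)/3>0\).

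However, if \((Y,X)\sim C\) and \((Y,Z)\sim C\), then \(X=3Y-1=Z\) on an event of probability \(1/3\). So \(X\) and \(Z\) cannot be independent.
\end{example}

\begin{example}[A triangle with three positive signs]\label{ex:positive}
Let \(X\) be uniform on \(\{1,2,3\}\), and let \(Y\) and \(Z\) take values in \(\{0,1\}\). Prescribe
\begin{align*}
 p:=P(Y=1\mid X=\cdot)=(0,\tfrac23,\tfrac23),\qquad q:=P(Z=1\mid X=\cdot)=(\tfrac13,\tfrac13,1),
\end{align*}
and prescribe for \((Y,Z)\) the comonotone table, under which \(Y\leq Z\). All three tables are \TP. They are not compatible because \(p(2)>q(2)\).

On the other hand, \(q-p=(\frac13,-\frac13,\frac13)\) has a nonnegative sum over every initial and every final segment of \(\{1,2,3\}\). So, after any dichotomization of \(X\) at a threshold, the conditionally comonotone coupling of \(Y\) and \(Z\) realizes all three tables. Hence, the checkerboard copulas are \TP, satisfy all cycle inequalities, and are not compatible.

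They also satisfy Dall'Aglio's bounds with \(Y\) as the conditioning variable. Indeed, the integrands of the two products are then constant on each of two intervals, so \eqref{eq:DA} is equivalent to the inequalities \eqref{eq:low} and \eqref{eq:up} below.
\end{example}

\begin{example}[Odd wheels]\label{ex:wheel}
The \emph{\(k\)-wheel} consists of a cycle of length \(k\geq3\), the rim, and a hub adjacent to all rim vertices. Let \(k\) be odd. On every edge, prescribe the uniform distribution on \(\{(0,0),(0,1),(1,0)\}\), which is \RR.

These tables are compatible along every cycle. To see this, take a proper \(3\)-colouring of the cycle, choose a colour uniformly at random, and set \(X_v=1\) exactly on the vertices of that colour. So the checkerboard copulas satisfy all cycle inequalities. But a joint distribution on the wheel would satisfy
\begin{align*}
 \sum_{v\in\text{rim}}X_v\leq\frac{k-1}2\,(1-X_{\text{hub}})\qquad\text{almost surely}.
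\end{align*}
Taking expectations gives \(k/3\leq(k-1)/3\), a contradiction.
\end{example}

\section{Proofs of Section \ref{secIntro}}\label{sec6}

\begin{proof}[Proof of Theorem \ref{thm:KL}.]
After switching, we may assume that \(\sigma=(+,\dots,+,-)\). Let \(\pi_i^N\) and \(q_i^N\) be the tables of the masses that \(C_i\) and \(Q_i\) assign to the cells of the regular \(N\times N\) grid. By \eqref{eq:TP}, \(q_i^N\) has sign \(\sigma_i\). The tables \(\pi_i^N\) have uniform marginals, and \eqref{eq:cycle2} at the grid points is \eqref{eq:cycled}. Theorem \ref{thm:tables} and the data processing inequality yield distributions \(P^N\) on \([N]^n\) with
\begin{align*}
 \sum_i\KL(\pi_i^N\,\|\,P_i^N)\leq\sum_i\KL(\pi_i^N\,\|\,q_i^N)\leq\sum_i\KL(C_i\,\|\,Q_i).
\end{align*}
Spread \(\pi_i^N\) and \(P^N\) uniformly over the grid cells, which leaves the left-hand side unchanged. Then \(\pi_i^N\to C_i\) weakly, and \(P^N\) converges weakly along a subsequence to a probability measure \(P\) on \([0,1]^n\). The statement follows because \(\KL\) is jointly lower semicontinuous under weak convergence \cite{Posner}.
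\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycle}.]
Necessity was shown when \eqref{eq:cycle} was introduced. For sufficiency, apply Theorem \ref{thm:KL} with \(Q_i=C_i\). This gives \(P_i=C_i\) for all \(i\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}.]
Necessity is \eqref{eq:DA}. For \((\sigma_D,\sigma_E,\sigma_C)=(+,+,-)\) and \((-,-,-)\), the inequality \eqref{eq:cycle} reads
\begin{align}\label{eq:low}
\begin{split}
 C(u,v)&\geq D(u,t)+E(v,t)-t,\\
 C(u,v)&\geq u-D(u,t)+v-E(v,t)-(1-t),
\end{split}
\end{align}
respectively. The right-hand sides are the integrals of \(\partial_2D(u,\cdot)+\partial_2E(v,\cdot)-1\) over \([0,t]\) and over \([t,1]\). So both are at most \(D\wedge E\,(u,v)\).

For the signs \((+,-,+)\) and \((-,+,+)\), the inequality \eqref{eq:cycle} reads
\begin{align}\label{eq:up}
\begin{split}
 C(u,v)&\leq E(v,t)+u-D(u,t),\\
 C(u,v)&\leq D(u,t)+v-E(v,t),
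\end{split}
\end{align}
respectively. Each right-hand side is the integral of one of the two derivatives over \([0,t]\) plus the integral of the other over \([t,1]\). So both are at least \(D\vee E\,(u,v)\).

In all four cases, the assumed bound implies \eqref{eq:cycle} for the given signs, and Theorem \ref{thm:cycle} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:GR}.]
Apply Theorem \ref{thm:three}\,(i) with \(X\) as the conditioning variable, giving the copula \(\Pi\) of \((Z,X)\) the sign \(-1\). This shows that (i) and (ii) are equivalent. Exchanging \(X\) and \(Z\) gives the equivalence of (i) and (iii).
\end{proof}

For Theorem \ref{thm:graph}, we need some graph terminology. A \emph{hole} is a chordless cycle of length at least four. In each of the following graphs, there are no edges other than those described.
\begin{itemize}
\item A \emph{theta} consists of three internally disjoint paths of length at least two between two vertices.
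\item A \emph{prism} consists of two disjoint triangles joined by three disjoint paths.
\item A \emph{pyramid} consists of a triangle and a further vertex, joined to the three corners by internally disjoint paths of which at most one is a single edge.
\item A \emph{wheel} consists of a hole and a further vertex with at least three neighbours on it.
\end{itemize}
We use the following theorem of Conforti, Cornu\'ejols, Kapoor and Vu\v{s}kovi\'c \cite{CCKV}: \emph{a graph with no induced theta, prism, pyramid or wheel is complete, is a hole, or has a clique cutset.} Here, a clique cutset is a possibly empty clique whose removal leaves a disconnected graph.

Note that the edges of a theta are covered exactly twice by its three chordless cycles, and those of a prism by its five chordless cycles. The product of the signs of these cycles is therefore \(+1\). Consequently,
\begin{align}\label{eq:parity}
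 \text{if all chordless cycles of \(G\) are frustrated, then \(G\) has no induced theta or prism.}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:graph}.]
\ref{g2}\(\,\Rightarrow\,\)\ref{g1}: We assume \eqref{eq:cycle} only on chordless cycles and for the given signs, and use induction on the number of vertices. Pyramids and wheels have a \(K_4\)-minor, so by \eqref{eq:parity} the cited theorem applies to \(G\). If \(G\) is complete, it has at most three vertices. Hence, for complete graphs and holes, the statement is trivial or follows from Theorem \ref{thm:cycle}.

Otherwise, let \(S\) be an inclusion-minimal clique cutset. By minimality, every vertex of \(S\) has a neighbour in every component of \(G-S\). Contracting one component produces a complete minor on \(|S|+1\) vertices, so \(|S|\leq2\). Write \(G\) as the union of two smaller induced subgraphs that intersect in \(S\). By induction, each carries a joint distribution. As \(S\) is empty, a vertex or an edge, the two distributions agree on \(S\) and can be glued.

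\ref{g1}\(\,\Rightarrow\,\)\ref{g2}: Call a signed graph \emph{bad} if \ref{g1} fails for it. This property is invariant under switching, and it has two further closure properties.

\emph{(a) A graph with a bad induced subgraph is bad.} Extend a counterexample on the subgraph by putting \(\Pi\) on all other edges. A cycle that is not contained in the subgraph passes through a vertex outside it. The copulas on such a cycle are compatible: glue along the remaining path, and add an independent variable at that vertex. So all cycle inequalities hold, while the family is still not compatible.

\emph{(b) Subdividing an edge of a bad graph into an edge of the same sign and a positive edge gives a bad graph.} Keep the old copula on the first edge, and put \(M\) on the new edge \(vv'\). The family is still not compatible, since \(M\) forces \(X_v=X_{v'}\). Consider a cycle through \(vv'\) and a frustrated sign vector \(\eta\) on it.

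If \(\eta_{vv'}=+1\), the new edge contributes \(|t_v-t_{v'}|\) to \eqref{eq:cycle}. Since \(\delta_C^\pm\) is \(1\)-Lipschitz in each argument, the inequality follows from the one for the original cycle.

If \(\eta_{vv'}=-1\), the new edge contributes \(1-|t_v-t_{v'}|\), and the remaining path has an even number of negative signs. The Fr\'echet bounds give \(\delta_C^\pm(s,t)\geq|(s-\frac12)\mp(t-\frac12)|\) for every copula \(C\). By the triangle inequality, the remaining path contributes at least \(|t_v-t_{v'}|\). This proves (b).

Now assume \ref{g1}. A chordless cycle that is not frustrated is, up to switching, a subdivision of the triangle with three positive signs. It is bad by Example \ref{ex:positive} and (b). So, by (a), all chordless cycles of \(G\) are frustrated.

Suppose that \(G\) has an induced \(K_4\), pyramid or wheel. Each of these is a subdivision of a \(k\)-wheel with \(k\geq3\), in which the rim and the \(k\) cycles through two consecutive spokes are chordless, and hence frustrated. The sign of the rim is the product of the signs of these \(k\) cycles, so \(k\) is odd. Moreover, these \(k\) cycles generate the cycle space. Therefore, up to switching, the subgraph arises by the operation in (b) from the \(k\)-wheel with all signs negative. It is bad by Example \ref{ex:wheel}, which contradicts (a).

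By \eqref{eq:parity} and the cited theorem, every induced subgraph of \(G\) is thus complete with at most three vertices, is a hole, or has a clique cutset. Graphs of the first two kinds have no \(K_4\)-minor. If two graphs are glued along a clique, then every complete minor of the union is a minor of one of them. By induction, \(G\) has no \(K_4\)-minor.
\end{proof}

\section{Conclusion}\label{sec7}

For \TP\ and \RR\ copulas on a frustrated cycle, a joint distribution exists as soon as one exists for every dichotomization of the variables at thresholds. For three such copulas, the lower and upper products therefore decide compatibility. In particular, \(\cT(C)\) describes exactly which \TP\ copulas a second, independent predictor can have with the response, given a \TP\ copula \(C\) for the first. The case of three positive dependencies is not settled here. Example \ref{ex:positive} shows that a criterion for it must go beyond the cycle inequalities.

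\end{document}
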